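# On the quasistability radius of a vector trajectorial problem: a local formula, sharp bounds via a rounding constant, and convex perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a linear multicriterion problem on subsets of an $m$-element set, with Pareto preference inside groups of criteria and lexicographic preference between the groups. The known formula for its quasistability radius $\rho$ in the metric $l_\infty$ ranges over all feasible solutions. Let $k$ be the size of the first group, $a>0$ the largest modulus of its coefficients, and $\gamma$ a rounding constant of the feasible set. For matroids and matchings $\gamma$ depends only on $k$. We prove that comparing solutions at Hamming distance at most $R>2\gamma$ gives $\rho$ with error at most $2\gamma a/(R-2\gamma)$. If $\rho\ge\varepsilon a>0$, then there are at most $(51k\gamma/\varepsilon^3)^{k-1}$ optimal solutions, whatever $m$ is, and all of them lie near a few weighted-sum minimizers. For fixed $k\ge2$ and $\gamma\ge 6k$, both estimates have the right order over all feasible sets with constant $\gamma$. For $k=2$ and bounded $\gamma$ we obtain an additive approximation scheme for $\rho$, given membership and linear optimization oracles. For $k=3$ no such scheme exists unless P = NP. We also extend the exact formula to any compact convex perturbation set containing zero.

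**Mathematics Subject Classification 2020:** 90C27, 90C29, 90C31.

**Key words and phrases:** vector trajectorial problem, Pareto set, lexicographic order, quasistability radius, matroid, approximation scheme.

## 1 Introduction

The coefficients of an optimization problem are seldom known exactly, so one asks how large an error its solutions can tolerate [2]. For a vector problem, the quasistability radius is the limiting size of perturbations under which every optimal solution remains optimal [3].

Bukhtoyarov and Emelichev [1] found this radius in the metric $l_\infty$ for the principle of optimality that uses the Pareto order inside groups of criteria and the lexicographic order between groups. Their formula was extended to the metrics $l_p$ and integer solutions in [4]. Monotone norms were treated for a Pareto optimal solution in [5], and bounds for related principles were obtained in [6, 7]. The formulas of [1, 3–5] compare an optimal solution with every feasible solution. For one criterion this enumeration is avoidable: the $l_\infty$ radius is computable in polynomial time whenever the problem is solvable in polynomial time [8], and only adjacent vertices need to be compared [9, Lemma 2.2]. For two criteria, adjacent vertices no longer suffice.

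In this article we strengthen the theorem of [1] in two directions. The main one concerns the metric $l_\infty$. Theorem 1 confines the inner minimum of the formula to a Hamming ball, with an explicit error. Given a positive lower bound on the relative radius $\rho/a$, it also confines the outer minimum to a few balls and bounds the number of its terms. The size $m$ of the ground set enters these estimates only through a rounding constant, which is independent of $m$ for matroids and matchings. For example, a bicriterion spanning tree problem on any graph, with $\rho>0$, has at most $612(a/\rho)^3$ optimal trees. Theorem 2 shows that the orders are best possible in terms of the rounding constant. In the second direction, Theorem 3 gives the exact radius for any compact convex perturbation set containing zero. There the groups after the first one, which play no role in the formulas of [1, 4], can determine the answer.

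The rounding constant is a variant of linear discrepancy [10], and the arguments that bound it in Lemma 1 come from the work of Grandoni, Ravi, Singh and Zenklusen [11]. The closest size-independent count known to us is due to Onn and Rozenblit [12]. It concerns the vertices of the image of a matroid polytope under a matrix with small integer entries. Our count concerns real matrices and includes optimal solutions that minimize no weighted sum. Lemma 4 rests on the standard separation argument of convex analysis.

## 2 Basic definitions and notations

We identify a subset of an $m$-element set, $m\ge2$, with its incidence vector. Let $T\subseteq\{0,1\}^m$, $|T|\ge2$, be the set of trajectories, and let $A\in\mathbf R^{n\times m}$ have rows $A_i$. The criteria $A_it$ are minimized over $t\in T$. Inequalities between vectors are componentwise, and $\|C\|$ is the largest modulus of an entry of a matrix or vector $C$.

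Let $\mathcal I=(I_1,\dots,I_s)$ be a partition of $\{1,\dots,n\}$ into nonempty groups. Put
$$D_r=\{y\in\mathbf R^n:\ y_{I_q}=0\ (q<r),\ \ y_{I_r}\le0,\ \ y_{I_r}\ne0\}.$$
A trajectory $t'$ *dominates* $t$ if $A(t'-t)\in D_1\cup\dots\cup D_s$. This is a strict partial order. The undominated trajectories are called *optimal* and form the set $T^n(A,\mathcal I)$.

Let $U\subset\mathbf R^{n\times m}$ be a compact convex set containing $0$. The *quasistability radius* $\rho_U\in[0,\infty]$ is the supremum of those $\varepsilon>0$ for which
$$T^n(A,\mathcal I)\subseteq T^n(A+B,\mathcal I)\qquad\text{for all }B\in\theta U,\ 0\le\theta<\varepsilon .$$
Here $\sup\emptyset=0$. For $U=\{B:\|B\|\le1\}$ we write simply $\rho$.

Let $I_1=\{1,\dots,k\}$, let $\hat A$ consist of the first $k$ rows of $A$, and put $a=\|\hat A\|$. For $t\neq t'$ define
$$\Delta(t,t')=\|t'-t\|_1,\qquad d(t,t')=\max_{i\in I_1}\frac{A_i(t'-t)}{\Delta(t,t')},$$
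$$\varphi(t)=\min_{t'\in T\setminus\{t\}}d(t,t'),\qquad \varphi_R(t)=\min_{t'\in T,\ 0<\Delta(t,t')\le R}d(t,t').$$
The theorem of [1] states that
$$\rho=\min_{t\in T^n(A,\mathcal I)}\varphi(t).\tag{1}$$
Adjacent vertices do not determine $\varphi$. Indeed, for $T=\{0,1\}^2$ and the identity matrix $\hat A$ we have $\varphi_1(0)=1$ and $\varphi(0)=1/2$.

If $a=0$, then $\rho=0$. Except in the statements about general $U$, we assume $a>0$. For $0<\varepsilon\le1$ put
$$Q(\varepsilon)=\{t\in T:\ \varphi(t)\ge\varepsilon a\}.$$

The following properties are consequences of the definitions and of (1).

**Property 1.** *If $t'$ dominates $t$, then $\hat At'\le\hat At$. If $\hat At'\le\hat At$ and $\hat At'\ne\hat At$, then $t'$ dominates $t$. Every non-optimal trajectory is dominated by an optimal one.*

**Property 2.** *We have $|\varphi(t)|\le a$ and $Q(\varepsilon)\subseteq T^n(A,\mathcal I)$. If $\rho\ge\varepsilon a$, then $Q(\varepsilon)=T^n(A,\mathcal I)$.*

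**Property 3.** *Let $\sigma_t$ be the row vector with entries $1-2t_j$. Then $\|z-t\|_1=\sigma_t(z-t)$ for all $t\in T$ and $z\in[0,1]^m$.*

A number $\gamma\ge1$ is a *rounding constant* of $T$ if, for every matrix $C\in\mathbf R^{(k+1)\times m}$ and every $z\in\operatorname{conv}T$, there is $t\in T$ with
$$\|C(t-z)\|\le\gamma\|C\|.$$
The same then holds for matrices with fewer rows. The value $\gamma=m$ is always admissible. For some systems, such as two long disjoint paths, its order cannot be reduced.

Let $\Lambda$ be the simplex of nonnegative row vectors in $\mathbf R^k$ with coordinate sum $1$. Let $W(\varepsilon)$ consist of the vectors of $\Lambda$ whose coordinates are multiples of $1/\lceil2k/\varepsilon\rceil$. For each $\mu\in W(\varepsilon)$ fix any minimizer $t_\mu$ of $\mu\hat At$ over $T$, and put
$$X(\varepsilon)=\{t\in T:\ \|t-t_\mu\|_1\le4\gamma/\varepsilon\ \text{ for some }\mu\in W(\varepsilon)\},$$
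$$Y(\varepsilon,R)=\{t\in X(\varepsilon):\ \varphi_R(t)\ge\varepsilon a\}.$$

Finally, we introduce notation for general $U$. Let $t\ne t'$ and $z=t'-t$. Denote by $r(t,t')$ the least $r$ such that $(A+B)z\in D_r$ for some $B\in\bigcup_{\theta\ge0}\theta U$. If there is no such $r$, put $\delta(t,t')=\infty$. Otherwise, with $r=r(t,t')$, put
$$\Gamma_r=\{\lambda\in\mathbf R^n:\ \lambda_{I_r}\ge0,\ \ \lambda_{I_q}=0\ (q>r)\},\qquad \psi(\lambda,z)=\max_{B\in U}(-\lambda Bz),$$
$$\delta(t,t')=\sup\left\{\frac{\lambda Az}{\psi(\lambda,z)}:\ \lambda\in\Gamma_r,\ \lambda Az>0\right\}.$$
The coordinates of $\lambda$ in the groups before $I_r$ may have either sign. The proof of Lemma 4 shows that the denominators are positive.

## 3 Lemmas

**Lemma 1.** *(a) If $\Delta(t,t')\le L$ for all adjacent vertices $t,t'$ of $\operatorname{conv}T$, then $(k+1)L$ is a rounding constant. In particular, $2(k+1)$ is one for the bases, and for the independent sets, of a matroid.*

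*(b) For the set of all matchings of a graph, $16(k+1)^2$ is a rounding constant.*

**Proof.** Put $\kappa=k+1$, and fix $C$ and $z$.

(a) Let $z'$ be a vertex of $\{w\in\operatorname{conv}T: Cw=Cz\}$, and let $\Phi$ be the smallest face of $\operatorname{conv}T$ containing $z'$. Then $\dim\Phi\le\kappa$, since otherwise $z'$ could be moved both ways inside $\Phi$ along a nonzero vector of $\ker C$.

The direction space of $\Phi$ has a basis of edge directions. Hence, for a vertex $t$ of $\Phi$, the vector $t-z'$ has at most $\kappa L$ nonzero coordinates, each of modulus at most $1$. This gives $\|C(t-z)\|\le\kappa L\|C\|$. For matroids, adjacent vertices differ in at most two coordinates [13, Theorem 40.6].

(b) By Carathéodory's theorem, $Cz$ is a convex combination of the images of $\kappa+1$ matchings. We merge them one at a time. It suffices to find, for matchings $t,t'$ and $\alpha\in[0,1]$, a matching whose image is within $16\kappa\|C\|$ of $C(\alpha t+(1-\alpha)t')$.

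List the edges of the symmetric difference of $t$ and $t'$ component by component, in their order along each path or cycle. Assign to them consecutive unit intervals of a circle. Row $i$ of $C$ defines a signed measure with density $c_{ij}(t_j-t'_j)$ on the interval of edge $j$.

By the Stromquist–Woodall theorem [14], for any $p$ finite nonatomic measures on a circle, some union of at most $p$ arcs carries the fraction $\alpha$ of each measure. Apply it to the $2\kappa$ positive and negative parts of our measures, and call the union $J$. Let $\ell_j$ be the length of $J$ inside the interval of edge $j$. Put $w_j=t'_j+\ell_j(t_j-t'_j)$ for listed edges and $w_j=t_j$ for the others. Then $Cw=C(\alpha t+(1-\alpha)t')$.

Now set $w_j$ to zero for each edge whose closed interval contains an endpoint of $J$, and also for the first edge of its component. This changes at most $16\kappa$ coordinates and produces a $0$–$1$ vector. Two adjacent listed edges that were not set to zero lie both inside or both outside $J$. One belongs to $t$ and the other to $t'$, so only one of them is selected. Thus the result is a matching. ∎

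In Lemmas 2 and 3, $\gamma$ is any rounding constant of $T$.

**Lemma 2.** *For every $t\in T$ and $R>2\gamma$, the number $\varphi_R(t)$ is defined and*
$$\varphi(t)\le\varphi_R(t)\le\varphi(t)+\frac{2\gamma a}{R-2\gamma}.$$

**Proof.** By scaling, assume $a=1$. The left inequality is clear. Let $d(t,t')=\varphi(t)$. We may suppose that $\Delta(t,t')>R$. Put
$$z=t+\frac{R-\gamma}{\Delta(t,t')}(t'-t)\in\operatorname{conv}T.$$
Let $C$ have the rows $C_i=A_i-\varphi(t)\sigma_t$, $i\in I_1$, and the additional row $2\sigma_t$. Then $\|C\|=2$, so some $y\in T$ satisfies $\|C(y-z)\|\le2\gamma$.

By Property 3, the last row gives $R-2\gamma\le\|y-t\|_1\le R$. In particular, $y\ne t$. For $i\in I_1$ we have $C_i(z-t)\le0$ by the choice of $t'$, and therefore
$$A_i(y-t)-\varphi(t)\Delta(t,y)=C_i(y-t)\le2\gamma .$$
Division by $\Delta(t,y)\ge R-2\gamma$ completes the proof. ∎

The next lemma says that a trajectory of $Q(\varepsilon)$ is almost a sharp minimum of some weighted sum, although it need not minimize any weighted sum.

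**Lemma 3.** *Let $a=1$ and $t\in Q(\varepsilon)$. There is $\lambda\in\Lambda$ such that*
$$\lambda\hat A(z-t)\ge\varepsilon\|z-t\|_1-2\gamma\qquad\text{for all }z\in\operatorname{conv}T.\tag{2}$$

**Proof.** Let $C$ have the rows $A_i-\varepsilon\sigma_t$, $i\in I_1$, so that $\|C\|\le2$. Since $\varphi(t)\ge\varepsilon$, we have $\max_iC_i(y-t)\ge0$ for all $y\in T$. Rounding a point $z\in\operatorname{conv}T$ to a trajectory gives $\max_iC_i(z-t)\ge-2\gamma$. By the minimax theorem,
$$\max_{\lambda\in\Lambda}\ \min_{z\in\operatorname{conv}T}\lambda C(z-t)=\min_{z\in\operatorname{conv}T}\ \max_{\lambda\in\Lambda}\lambda C(z-t)\ge-2\gamma .$$
By Property 3, this is (2). ∎

**Lemma 4.** *For $t\ne t'$, the number $\delta(t,t')$ is the infimum of those $\theta\ge0$ for which $t'$ dominates $t$ under some matrix $A+B$, $B\in\theta U$. If $r=r(t,t')$ exists, then $\delta(t,t')$ is also the least $\theta\ge0$ for which $(A+\theta U)(t'-t)$ meets the closure $\overline D_r$.*

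**Proof.** Let $z=t'-t$, and let $\Theta$ be the first set of values of $\theta$. If $r(t,t')$ does not exist, then $\Theta=\emptyset$ and $\inf\Theta=\infty$. Otherwise let $\Theta'$ be the second set. Note that
$$\overline D_r=\{y:\ y_{I_q}=0\ (q<r),\ y_{I_r}\le0\}.$$
This cone contains $D_q$ for all $q\ge r$. By the minimality of $r$, we get $\emptyset\ne\Theta\subseteq\Theta'$.

Conversely, let $B_0\in\theta U$ with $(A+B_0)z\in\overline D_r$. Choose $B_1\in\theta_1U$ with $(A+B_1)z\in D_r$. For $0<\alpha<1$, the matrix $B=(1-\alpha)B_0+\alpha B_1$ lies in $((1-\alpha)\theta+\alpha\theta_1)U$ and satisfies $(A+B)z\in D_r$. Letting $\alpha\to0$ gives $\inf\Theta=\inf\Theta'$.

The compact convex set $(A+\theta U)z$ misses the closed convex cone $\overline D_r$ exactly when some linear functional is positive on the former and nonpositive on the latter. The functionals that are nonpositive on $\overline D_r$ form $\Gamma_r$. Hence
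$$\theta\notin\Theta'\iff\exists\lambda\in\Gamma_r\quad\lambda Az>\theta\,\psi(\lambda,z).$$
We have $\psi\ge0$ because $0\in U$. Since $\Theta'\ne\emptyset$, it follows that $\psi(\lambda,z)>0$ whenever $\lambda\in\Gamma_r$ and $\lambda Az>0$. Thus $\theta\notin\Theta'$ if and only if $\theta<\delta(t,t')$. ∎

## 4 Theorems

**Theorem 1.** *Let $\mathcal I$ be any partition, $k=|I_1|$, $a>0$ and $0<\varepsilon\le1$, and let $\gamma$ be a rounding constant of $T$.*

*(i) For every $R>2\gamma$,*
$$\rho\le\min_{t\in T^n(A,\mathcal I)}\varphi_R(t)\le\rho+\frac{2\gamma a}{R-2\gamma}.$$

*(ii) We have $|W(\varepsilon)|\le(3k/\varepsilon)^{k-1}$, $Q(\varepsilon)\subseteq X(\varepsilon)$ and*
$$|Q(\varepsilon)|\le\left(\frac{51k\gamma}{\varepsilon^3}\right)^{k-1}.\tag{3}$$

*(iii) If $R\ge2\gamma+4\gamma/\varepsilon$, then $Q(\varepsilon)\subseteq Y(\varepsilon,R)\subseteq Q(\varepsilon/2)$. If moreover $\rho\ge\varepsilon a$, then $T^n(A,\mathcal I)=Y(\varepsilon,R)$ and*
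$$\rho\le\min_{t\in Y(\varepsilon,R)}\ \min_{t'\in T,\ 0<\Delta(t,t')\le R}d(t,t')\le\rho+\frac{2\gamma a}{R-2\gamma}.\tag{4}$$

**Proof.** Assume $a=1$. Statement (i) follows from (1) and Lemma 2.

We prove (ii). Put $N=\lceil2k/\varepsilon\rceil$. A vector of $W(\varepsilon)$ is determined by its first $k-1$ coordinates, so $|W(\varepsilon)|\le(N+1)^{k-1}\le(3k/\varepsilon)^{k-1}$.

Let $t\in Q(\varepsilon)$, and take $\lambda$ from Lemma 3. Round the coordinates of $\lambda$ up or down to multiples of $1/N$, preserving their sum. This gives $\mu\in W(\varepsilon)$ with $\|\lambda-\mu\|_1\le k/N\le\varepsilon/2$. Write $\Delta=\|t_\mu-t\|_1$. By the choice of $t_\mu$ and by (2),
$$0\ge\mu\hat A(t_\mu-t)\ge\lambda\hat A(t_\mu-t)-\frac\varepsilon2\Delta\ge\frac\varepsilon2\Delta-2\gamma .$$
Hence $\Delta\le4\gamma/\varepsilon$, that is, $t\in X(\varepsilon)$.

Now let $t,t'$ be distinct members of $Q(\varepsilon)$. As $d(t,t')\ge\varepsilon$ and $d(t',t)\ge\varepsilon$, the vector $\hat A(t'-t)$ has a coordinate at least $\varepsilon$ and a coordinate at most $-\varepsilon$. For $k=1$ this is impossible, which proves (3) in that case. For $k\ge2$, one of these two coordinates differs from the $k$-th coordinate by at least $\varepsilon$. So the map
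$$\pi(t)=\big((A_i-A_k)t\big)_{i<k}\in\mathbf R^{k-1}$$
satisfies $\|\pi(t)-\pi(t')\|\ge\varepsilon$.

The image under $\pi$ of the ball of radius $4\gamma/\varepsilon$ about $t_\mu$ lies in a cube of side $16\gamma/\varepsilon$. This cube is covered by at most $(16\gamma/\varepsilon^2+1)^{k-1}\le(17\gamma/\varepsilon^2)^{k-1}$ half-open cubes of side $\varepsilon$. Each of them contains the image of at most one member of $Q(\varepsilon)$. Multiplying by the bound on $|W(\varepsilon)|$ gives (3).

It remains to prove (iii). The first inclusion follows from (ii) and $\varphi_R\ge\varphi$. The second follows from Lemma 2, because $2\gamma/(R-2\gamma)\le\varepsilon/2$. If $\rho\ge\varepsilon$, then $Q(\varepsilon)=Q(\varepsilon/2)=T^n(A,\mathcal I)$ by Property 2, and (4) follows from (i). ∎

For $R\ge m$ the middle term in (i) is the right side of (1). The next theorem shows that the error term in (i) and the exponents of $\gamma$ and $\varepsilon$ in (3) cannot be improved.

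**Theorem 2.** *Let $k\ge2$, let $\gamma\ge6k$ be an integer, and let $\mathcal I$ be any partition with $|I_1|=k$.*

*(i) For every integer $R>2\gamma$ there is a problem with rounding constant $\gamma$ such that*
$$\min_{t\in T^n(A,\mathcal I)}\varphi_R(t)\ge\rho+\frac{\gamma a}{4R}.$$

*(ii) For every $0<\varepsilon\le1/(18k)$ there is a problem with rounding constant $\gamma$ such that $\rho\ge\varepsilon a$ and*
$$|T^n(A,\mathcal I)|\ge\left(\frac{\gamma}{2(36k)^3\varepsilon^3}\right)^{k-1}.$$

**Proof.** Put $g=\gamma-2(k+1)$, so that $g\ge\gamma/2\ge3k$. In both constructions the ground set contains a set $F$ of $g$ elements, and the rows outside $I_1$ are arbitrary.

(i) Take $2R$ further elements. Let $T$ consist of the empty set and all supersets of $F$. Let every row of $\hat A$ equal $1$ on $F$ and $0$ elsewhere, so that $a=1$.

To round a point of $\operatorname{conv}T$, apply Lemma 1(a) to the cube of coordinates outside $F$, and then include all of $F$. The error is at most $(k+1+g)\|C\|\le\gamma\|C\|$. Only the empty set is optimal. We have $\varphi_R(0)=g/R$ and $\rho=g/(g+2R)$, and the difference is at least $g/(2R)\ge\gamma/(4R)$.

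(ii) Put $N=\lfloor1/(18k\varepsilon)\rfloor\ge1/(36k\varepsilon)$, $M=gN^2$ and $c_j=2-j/M$. For each $i=1,\dots,k-1$ take a block of elements $u_{i1},\dots,u_{iM}$, $v_{i0},\dots,v_{i,N-1}$. The columns of $\hat A$ are as follows, with all unspecified entries zero:

- $u_{ij}$ has $1$ in row $i$ and $-c_j$ in row $k$;
- $v_{il}$ has $l/N$ in row $i$ and $-l/N$ in row $k$;
- each element of $F$ has $2$ in every row.

Thus $a=2$. Every trajectory contains exactly one element $v_{il_i}$ from each block. There are two kinds of trajectories:

- a *regular* trajectory avoids $F$, and its $u$-elements in block $i$ are $u_{i1},\dots,u_{ip_i}$ for some $0\le p_i\le M$;
- a *marked* trajectory contains $F$ and any set of $u$-elements.

The coordinates outside $F$ of a point of $\operatorname{conv}T$ lie in a product of a cube and simplices. Adjacent vertices of this product differ in at most two coordinates. Rounding there by Lemma 1(a) and including $F$ gives a marked trajectory, with error at most $(2(k+1)+g)\|C\|$. So $\gamma$ is a rounding constant.

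Since $c_j$ decreases with $j$, a marked trajectory is dominated by the regular one with the same $v$-elements and the same number of $u$-elements in each block.

Fix a regular trajectory $t$ with parameters $p_i,l_i$. For $y\in T\setminus\{t\}$ put $h=\max_{i\le k}A_i(y-t)$. We claim that
$$\Delta(t,y)\le9kNh.\tag{5}$$

*Case 1: $y$ is regular*, with parameters $p_i',l_i'$. Put $q_i=p_i'-p_i$ and
$$\tau_i=A_i(y-t)=q_i+(l_i'-l_i)/N\qquad(i<k).$$
The numbers $\tau_i$ are multiples of $1/N$ and are not all zero. If some $\tau_i>0$, then $h\ge1/N$. Otherwise all $q_i\le0$, and $c_j\ge1$ gives $A_k(y-t)\ge-\sum_i\tau_i\ge1/N$. So $Nh\ge1$ in either case.

Let $q_i^+$ and $q_i^-$ be the positive and negative parts of $q_i$. Then $q_i^+\le h+1$. Since $1\le c_j\le2$,
$$h\ge A_k(y-t)\ge\sum_{i<k}(q_i^--2q_i^+-1).$$
Hence $\sum_iq_i^-\le h+(k-1)(2h+3)$, and
$$\Delta(t,y)\le\sum_{i<k}(q_i^++q_i^-+2)\le(3k-2)h+6(k-1)\le9kNh .$$

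*Case 2: $y$ is marked.* Put $\lambda_i=2-p_i/M$ for $i<k$, and $\lambda_k=1$. The row $\lambda\hat A$ equals $(j-p_i)/M$ at $u_{ij}$, lies in $[0,1]$ at each $v_{il}$, and is at least $2k$ on $F$.

Let $t$ and $y$ differ in $D$ of the $u$-elements. Each such element $u_{ij}$ contributes $|j-p_i|/M$ to $\lambda\hat A(y-t)$. This contribution is at least $1/N$, except for fewer than $2gN$ indices $j$ in each block. Consequently,
$$\lambda\hat A(y-t)\ge\frac DN-2g(k-1)-(k-1)+2kg\ge\frac DN+g+2(k-1)\ge\frac{\Delta(t,y)}N,$$
where the middle step uses $g\ge3(k-1)$. As $\lambda\ge0$ and $\sum_i\lambda_i\le2k$, we get $h\ge\Delta(t,y)/(2kN)$. This proves (5).

By (5), every regular trajectory has $\varphi(t)\ge1/(9kN)\ge2\varepsilon=\varepsilon a$. Thus the optimal trajectories are exactly the regular ones, and $\rho\ge\varepsilon a$ by (1). Their number is $((M+1)N)^{k-1}\ge(gN^3)^{k-1}$, which gives the stated bound. ∎

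The systems in Theorem 2 are not matroids. We do not know whether the exponent $3$ is attained by matroids.

**Theorem 3.** *For any partition $\mathcal I$ and any compact convex set $U$ containing $0$,*
$$\rho_U=\min_{t\in T^n(A,\mathcal I)}\ \min_{t'\in T\setminus\{t\}}\delta(t,t').$$

**Proof.** The inclusion defining $\rho_U$ fails for some $B\in\theta U$ with $\theta<\varepsilon$ exactly when some $t\in T^n(A,\mathcal I)$ is dominated by some $t'$ under such a perturbation. By Lemma 4, this happens exactly when $\delta(t,t')<\varepsilon$ for one of these finitely many pairs. ∎

## 5 Corollaries

Apply (3) with $\varepsilon=\rho/a$ and use Property 2. The case $\rho=0$ is trivial, and we obtain the following bound.

**Corollary 1.** *For $k\ge2$ and any rounding constant $\gamma$,*
$$\rho\le a\,(51k\gamma)^{1/3}\,|T^n(A,\mathcal I)|^{-1/(3k-3)}.$$
*In particular, if $k=2$ and $T$ is the set of bases of a matroid, then $\rho^3\,|T^n(A,\mathcal I)|\le612\,a^3$.*

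In the next corollary the data are rational and a rounding constant $\gamma$ is known. The set $T$ is accessed through membership tests and *scalar problems*, that is, minimizations of a linear function over $T$.

**Corollary 2.** *Let $k$ be fixed, and let $0<\varepsilon,\eta\le1$.*

*(a) If it is known that $\rho\ge\varepsilon a$, then $T^n(A,\mathcal I)$ and a number in $[\rho,(1+\eta)\rho]$ can be found with at most $(3k/\varepsilon)^{k-1}$ scalar problems and $m^{O(\gamma/(\eta\varepsilon))}$ tests and arithmetic operations.*

*(b) If $k=2$, then, with no assumption on $\rho$, a number within $\varepsilon a$ of $\rho$ can be found with at most $6/\varepsilon$ scalar problems and $m^{O(\gamma/\varepsilon)}$ tests and arithmetic operations.*

**Proof.** A Hamming ball of radius $R$ has at most $(m+1)^R$ points. For (a), compute the trajectories $t_\mu$ and evaluate (4) with $R=2\gamma+4\gamma/(\eta\varepsilon)$.

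For (b), assume $a=1$, put $R=2\gamma+4\gamma/\varepsilon$, and compute $Y=Y(\varepsilon,R)$. By Theorem 1(iii), $Y\subseteq Q(\varepsilon/2)\subseteq T^n(A,\mathcal I)$. Call $t\in T$ *uncovered* if no $y\in Y$ satisfies $\hat Ay\le\hat At$.

Suppose that no trajectory is uncovered. For $t\notin Y$ there is $y\in Y$ with $\hat Ay\le\hat At$, and equality is impossible because $\varphi(y)>0$. So $Y=T^n(A,\mathcal I)$, and we output $\min_{t\in Y}\varphi_R(t)$. Its error is at most $\varepsilon/2$ by Theorem 1(i).

Suppose that some trajectory is uncovered. Then $Y\ne T^n(A,\mathcal I)$ by Property 1. Theorem 1(iii) gives $\rho<\varepsilon$, and we output $0$.

It remains to decide which case holds. If $Y=\emptyset$, it is the second. Otherwise list $Y$ as $y_1,\dots,y_p$ with $A_1y_j$ strictly increasing; then $A_2y_j$ is strictly decreasing. A trajectory $t$ is uncovered exactly when $A_1t<A_1y_1$, or $A_2t<A_2y_p$, or
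$$A_1t<A_1y_{j+1}\quad\text{and}\quad A_2t<A_2y_j\tag{6}$$
for some $j<p$. The first two possibilities are decided by the scalar problems for $\mu=(1,0)$ and $\mu=(0,1)$. For (6), consider the gaps $A_1(y_{j+1}-y_j)$ and $A_2(y_j-y_{j+1})$.

- If both gaps exceed $2\gamma$, then rounding the midpoint of $y_j$ and $y_{j+1}$ with $C=\hat A$ shows that (6) has a solution.
- If the first gap is at most $2\gamma$, then any solution $t$ of (6) satisfies $\max_{i\le2}A_i(t-y_j)\le2\gamma$. Since $\varphi(y_j)\ge\varepsilon/2$, it lies within distance $4\gamma/\varepsilon$ of $y_j$, and we search this ball.
- If the second gap is at most $2\gamma$, we likewise search the ball about $y_{j+1}$. ∎

By Lemma 1, for fixed $\varepsilon$ and $\eta$ these algorithms are polynomial for spanning trees, matroids with an independence oracle, and matchings.

**Remark.** Part (b) does not extend to $k=3$ unless P = NP. Approximating $\rho$ within $a/8$ is then NP-hard, even for $\gamma=6$ and polynomially solvable scalar and membership problems.

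To see this, take an instance of the NP-complete problem PARTITION [15]. It consists of positive integers $c_1,\dots,c_p$ with even sum $2S$, and asks whether $c(J)=\sum_{j\in J}c_j$ equals $S$ for some $J$. Put $\beta=1/(4S)$. Take elements $e',e'',e_0,e_1,\dots,e_p$ with the columns
$$e':(0,0,1),\qquad e'':(0,1,0),$$
$$e_0:\left(1,\ 1-\beta S-\tfrac\beta2,\ 1+\beta S-\tfrac\beta2\right),\qquad e_j:(1,\ \beta c_j,\ -\beta c_j).$$
The trajectories are $\{e'\}$, $\{e''\}$ and $t_J=\{e_0\}\cup\{e_j:j\in J\}$ for all $J\subseteq\{1,\dots,p\}$. Here $a\le5/4$. Rounding the last $p$ coordinates by Lemma 1(a) and selecting $e_0$ shows that $\gamma=4+2$ is admissible. The vector
$$\hat At_J=\Big(1+|J|,\ \ 1+\beta\big(c(J)-S-\tfrac12\big),\ \ 1-\beta\big(c(J)-S+\tfrac12\big)\Big)$$
is positive, and $t_J$ is dominated by $\{e'\}$ or $\{e''\}$ exactly when $c(J)\ne S$.

If no partition exists, then only $\{e'\}$ and $\{e''\}$ are optimal, and (1) gives $\rho=1/2$. If one exists, then by Property 1 some $t_J$ with $c(J)=S$ is optimal, and $\rho\le d(t_J,\{e'\})\le\beta/2\le1/8$. An error of $a/8\le5/32$ distinguishes these two cases.

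We turn to Theorem 3. Below, $y^+$ is the positive part of a vector $y$, and $p^*$ is the exponent conjugate to $p$.

**Corollary 3.** *Let $U$ be the unit ball of any norm on $\mathbf R^{n\times m}$, with dual norm $\|\cdot\|_*$. Then $r(t,t')=1$ and $\psi(\lambda,z)=\|(\lambda_iz_j)\|_*$. In particular, if the norm is the $l_q$-norm of the vector of $l_p$-norms of the rows, $1\le p,q\le\infty$, then*
$$\rho_U=\min_{t\in T^n(A,\mathcal I)}\ \min_{t'\in T\setminus\{t\}}\frac{\|(\hat A(t'-t))^+\|_q}{\|t'-t\|_{p^*}}.$$
*For the spectral norm and all other Schatten norms, the same formula holds with $p=q=2$.*

**Proof.** As $z=t'-t\ne0$, the vector $Bz$ ranges over all of $\mathbf R^n$ when $B$ ranges over all matrices. So $r(t,t')=1$. The dual norm of the rank-one matrix $(\lambda_iz_j)$ is $\|\lambda\|_{q^*}\|z\|_{p^*}$ in the first case and $\|\lambda\|_2\|z\|_2$ in the Schatten case. Finally, the maximum of $\lambda y$ over $\lambda\ge0$, $\|\lambda\|_{q^*}\le1$, is $\|y^+\|_q$. ∎

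The case $p=q=\infty$ is (1), since $d(t,t')\ge0$ for optimal $t$. The cases $p=q$ are known from [4], and those with $s=1$ and mixed Hölder norms from [5].

The last corollary allows each coefficient its own tolerance, possibly zero. It covers exactly known criteria and relative errors $w_{ij}=|a_{ij}|$.

**Corollary 4.** *Let $U=\{B:\ |b_{ij}|\le w_{ij}\}$, where $w_{ij}\ge0$. For $t\ne t'$ put $\omega_i(t,t')=\sum_jw_{ij}|t'_j-t_j|$. Call $i$ active if $A_i(t'-t)\ne0$ or $\omega_i(t,t')\ne0$. Let $J(t,t')$ be the set of active indices in the first group that has any. Then*
$$\rho_U=\min_{t\in T^n(A,\mathcal I)}\ \min_{t'\in T\setminus\{t\}}\ \max_{i\in J(t,t')}\frac{A_i(t'-t)}{\omega_i(t,t')}.$$
*Here $c/0=\pm\infty$ according to the sign of $c$, and the maximum is taken to be $+\infty$ if no index is active.*

**Proof.** Let $t$ be optimal and $z=t'-t$. The set $(A+\theta U)z$ is the product of the intervals $[A_iz-\theta\omega_i,\ A_iz+\theta\omega_i]$.

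If no index is active, or if $\omega_i=0<A_iz$ for some $i\in J(t,t')$, then $t'$ never dominates $t$, and $\delta(t,t')=\infty$. Otherwise let $I_r$ be the group containing $J(t,t')$. The coordinates in earlier groups vanish identically, and the product meets $D_r$ for large $\theta$. So $r(t,t')=r$.

The product meets $\overline D_r$ exactly when $\theta$ is at least the displayed maximum. This maximum is nonnegative, for otherwise $t'$ would dominate $t$ under $A$. Lemma 4 and Theorem 3 complete the proof. ∎
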